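# When Capacity Regions Cross: Logarithmic Regret for Channel-State Clustering and Rate Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—A scheduler must learn, from noisy success/failure feedback, a partition of the channel states into $K$ classes and a capacity polytope for each class. Tariq et al. proved regret $O(T^{2/3}\log T)$ for this problem, linear in the number of requested directions, when the polytopes have large symmetric differences. We ask how the regret depends on the way the polytopes overlap, and find a dichotomy. If one region dominates another along the requested directions, the worst-case regret is $\Omega(\sqrt T)$, even with known regions and no noise. If none does, the regret is $O(\log T)$ for every expert class of finite VC dimension $V$, with unknown regions, unknown noise and any number of directions. For regions with $R$ facets, each protruding from every other on a $\lambda$ fraction of the directions, the cost of clustering is $(KR+1/\lambda)V$ up to logarithmic factors. Both terms are necessary.**

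***Index Terms*—Channel-state clustering, capacity polytopes, contextual bandits, free exploration, minimax regret**

## I. Introduction

Tariq et al. [1] model the auto-tuning of a cellular scheduler as follows. In each slot the scheduler sees a channel state and a requested direction in the space of user rates. It transmits at some rate vector and learns only whether the transmission succeeded. The states fall into $K$ unknown classes, each with an unknown capacity polytope. The aim is to transmit just inside the boundary of the correct polytope.

The analysis in [1] separates two regions by the volume of $(\mathcal C_i\setminus\mathcal C_j)\cup(\mathcal C_j\setminus\mathcal C_i)$. These two pieces play opposite roles. Suppose a state of class $j$ is mistaken for class $i$. Then $\mathcal C_j\setminus\mathcal C_i$ is rate that is silently wasted, while $\mathcal C_i\setminus\mathcal C_j$ produces lost packets that reveal the mistake. With one user, the regions are intervals and one piece is always empty. With several users, both pieces can be present. *What is it worth to the scheduler that the regions cross?*

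Crossing does not make greedy scheduling sufficient. A scheduler that uses $\mathcal C_i\cap\mathcal C_j$ for both classes never schedules an infeasible rate. Also, a rare class can look exactly like packet noise. The problem is to decide when deliberate exploration can stop.

**Main Contributions:**

(i) We give a policy for crossing regions with regret
$$O\big((KR+1/\lambda)\,(\log|\Pi|+KnR\log T)\big)$$
for large $T$, where $n$ is the number of users and $\Pi$ is a set of candidate partitions (Theorem 1). The states may be adversarial, the classes may be arbitrarily rare, and the directions may form a continuum. For i.i.d. states and the VC classes of [1], $\log|\Pi|$ becomes $V\log K\log T$.

(ii) For *every* family of regions we prove a lower bound in terms of how often one region protrudes from another (Theorem 2). Together with (i), it shows that domination is the only obstacle to logarithmic regret (Corollary 1).

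(iii) One might expect the costs of learning the partition and learning the facets to add. We show that they multiply: $\Omega(KR\log|\Pi|)$ is unavoidable (Theorem 3). This determines the minimax regret up to logarithmic factors when the expert class is rich (Corollary 2).

## II. Related Work

The policy of [1] is epoch-greedy [2], and that paper suggests $O(\sqrt T)$ as the next target. Context-lumpable bandits [3] also group contexts into unknown classes. There the optimal regret grows like $\sqrt T$ and depends on the number of contexts [4]. Logarithmic gap-dependent bounds for general classes [5] require a bounded disagreement coefficient or star number. These are unbounded in the worst case already for half-planes.

Exploration that comes from random contexts is known for linear bandits [6]. The closest general criterion is the self-identifiability of Slivkins, Xu and Zuo [7]; see [8] for partial monitoring. The contextual bound in [7] concerns finite reward structures and grows quadratically with the number of contexts. That criterion also fails in our problem, since a uniformly shrunken copy of the true regions is never refuted by greedy play.

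The reward here is that of posted pricing [9]. Liu, Paes Leme and Schneider [10] show that covering numbers control the symmetric loss in contextual search, but not the pricing loss. We take from them the use of perturbed medians and multiplicative updates. The hidden-point construction in Theorem 2 comes from apple tasting [11]. Learning polytopes by queries is studied in [12], and our Lemma 2 is a robust form of an extended teaching set [13]. We pass from finite classes to VC classes through stochastic sequential covers [14], [15]. Theorem 3 uses almost $k$-wise independence [16].

## III. System Model and Definitions

We use the model of [1], with the maximum rate normalized to $1$ and a general distribution of directions. Norms are Euclidean, and all vectors lie in $\mathbb R^n_+$ unless they are differences or normals.

**Capacity regions:** Fix $A\ge1$. Let $\mathcal G$ be the set of functions
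$$g(v)=\max_{j\le R}\langle a_j,v\rangle,\qquad a_j\in\mathbb R^n_+,\quad\|a_j\|\le A,$$
that satisfy $g(v)\ge\|v\|$. We call the $a_j$ *facet vectors*. Class $k\in[K]$ has the region $\mathcal C_k=\{r:g_k(r)\le1\}$ for an unknown $g_k\in\mathcal G$. These are the down-closed polytopes with at most $R$ non-coordinate facets that lie between the positive balls of radii $1/A$ and $1$. The capacity along a unit vector $u$ is $c_k(u)=1/g_k(u)$.

**Feedback:** In slot $t$ the scheduler sees a state $q_t$ of unknown class $k=\mathcal I(q_t)$. It then sees a unit vector $u_t$, drawn from a known distribution $\nu$ independently of $q_t$ and the past. In [1], $\nu$ is uniform on $D$ vectors. The scheduler picks any rate vector $r_t$ and observes $Y_t\in\{0,1\}$.

**Assumption 1** (Noise). *$Y_t$ is the indicator of $r_t\in\mathcal C_k$, flipped with an unknown probability $\rho_k(r_t)\le1/8$. Inside $\mathcal C_k$, the function $\rho_k$ is nondecreasing along rays from the origin.*

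The monotonicity is described in words in [1], after its Assumption 3.

**Regret:** The reward is $\|r_t\|Y_t$ if $r_t$ is a multiple of $u_t$, and $0$ otherwise. The regret of a slot is the expected reward of $c_k(u_t)u_t$ minus that of $r_t$, so it is at most $1$. We write $\mathrm{Reg}(T)$ for the expected total over $T\ge2$ slots.

**Experts:** We consider two settings.

- *Finite setting.* A known finite set $\Pi$ of experts is given. Expert $\pi$ outputs a label $\pi_t\in[K]$ from $q_1,\dots,q_t$. One fixed expert is always correct. The states may be chosen adaptively by an adversary.
- *VC setting*, as in [1]. The states are i.i.d. from an unknown distribution. A known binary class $\hat\Pi$ of VC dimension $V$ contains the indicator of every proper union of classes.

**Definition 1** (Crossing). *Let $\lambda\in(0,1/2]$ and $\Delta\in(0,1]$. A tuple $(g_1,\dots,g_K)$ is $(\lambda,\Delta)$-crossing if*
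$$\nu(g_j>g_i+\Delta)\ge\lambda\quad\text{for every ordered pair with }g_i\ne g_j.$$
*Region $j$ dominates region $i\neq j$ if $c_j\ge c_i$ holds $\nu$-almost everywhere.*

To compare this with [1], let $\nu$ be uniform on the positive part of the sphere. The volume of $\mathcal C_i\setminus\mathcal C_j$, relative to the positive unit ball, is $\mathbb E(c_i^n-c_j^n)_+$. Also $(c_i^n-c_j^n)_+\le n(g_j-g_i)_+$. So if every such volume is at least $\gamma$, the regions are $(\gamma/2,\gamma/2n)$-crossing. In particular, regions of equal volume that satisfy the separability assumption of [1] always cross.

## IV. Algorithm

The policy schedules just inside a weighted median of candidate regions. It probes only when some plausible candidate promises more rate and could not be refuted by ordinary traffic. Even then, it probes only with probability $\lambda$. Each probe is thus accompanied by about $1/\lambda$ ordinary slots, which is why $KR$ and $1/\lambda$ add in the bound.

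Set
$$\epsilon=\min\{1/T,\Delta/4\},\qquad\delta=\frac{\epsilon^2}{2^{12}An^2R^3},\qquad\eta=\frac{\delta}{6T}.$$

### A. Hypotheses and the median

Measure the distance between two tuples by the largest distance between corresponding facet vectors. Let $\mathcal N$ be a maximal $\eta$-separated set of $(\lambda,\Delta)$-crossing tuples. A volume argument gives $|\mathcal N|\le(3A/\eta)^{KnR}$. Put
$$\mathcal H=\Pi\times\mathcal N,\qquad M=6\ln(e|\mathcal H|T).$$
In slot $t$, a hypothesis $h=(\pi,g'_1,\dots,g'_K)$ proposes the function $h_t=g'_{\pi_t}$. Let $h^\circ$ pair the correct expert with a tuple $(g^\circ_k)\in\mathcal N$ within $\eta$ of the truth.

Each hypothesis has a weight. Let $m_t(v)$ be the smallest weighted median of the values $h_t(v)$. It is $A$-Lipschitz and at least $\|v\|$, because every $h_t$ is. It need not be convex.

A transmission is specified by a vector $v$ and a sign $\sigma$. We draw $\xi$ uniformly from $(0,\delta)$ and schedule the rate
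$$v/z,\qquad z=m_t(v)+\sigma\xi.$$
Hypothesis $h$ predicts success if $h_t(v)\le z$. It *dissents* if it predicts failure when $\sigma=+1$, or success when $\sigma=-1$. The dissenters hold at most half of the weight.

Let $\mathcal F_t$ consist of the history before slot $t$ and the state $q_t$. Define
$$d_t(h)=\mathbb P(h\text{ dissents in slot }t\mid\mathcal F_t).$$
The policy can compute $d_t(h)$, since it depends only on $\nu$ and the policy's own sampling rule.

### B. Certifying a region

A function $g$ *fits* $m$ on a cube $S$ if $|g-m|\le\delta$ on at least $9/10$ of the volume of $S$. In the next two lemmas, $m$ is any nonnegative $A$-Lipschitz function on $\mathbb R^n_+$.

**Lemma 1.** *For each unit vector $u$ there are a cube $S(u)\subset\{1\le\|v\|\le2\}$ and a vector $b(u)$ such that:*

1. *$\langle b(u),u\rangle\ge m(u)-\epsilon/4$;*
2. *every $g\in\mathcal G$ that fits $m$ on $S(u)$ has a facet vector within $\epsilon/8$ of $b(u)$.*

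**Lemma 2.** *There is a nonempty family $\mathcal S$ of at most $R+1$ such cubes with the following property. If $g\in\mathcal G$ fits $m$ on every cube of $\mathcal S$, then $g(u)\ge m(u)-\epsilon$ for all unit vectors $u$.*

### C. Deciding when to probe

A hypothesis $h$ is a *challenger* in slot $t$ if

- (a) $\sum_{s<t}d_s(h)\le M$;
- (b) $\nu(h_t>m_t+\delta)\le\lambda/3$; and
- (c) $h_t(w)<m_t(w)-\epsilon$ for some unit vector $w$.

A slot with a challenger is *contested*.

**Algorithm 1** Scheduling with crossing regions

Give every hypothesis weight $1$. For $t=1,\dots,T$:

1. Observe $q_t$. Compute $m_t$ and its family $\mathcal S_t$ from Lemma 2.
2. If the slot is contested, choose a challenger and a vector $w_t$ as in (c). Apply Lemma 1 to $m_t$ to get $S_t=S(w_t)$ and $b_t=b(w_t)$.
3. Observe $u_t$ and set $(v,\sigma)=(u_t,+1)$. *(Exploit)*
4. If the slot is contested, then with probability $\lambda$ redraw $(v,\sigma)$. The sign $\sigma$ is uniform. Independently, with probability $1/3$ each, $v$ is $u_t$, a uniform point of $S_t$, or a uniform point of a uniformly chosen cube of $\mathcal S_t$. *(Probe)*
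5. Transmit with $(v,\sigma)$. Divide by $3$ the weight of every hypothesis that mispredicted $Y_t$.

**Lemma 3.** *The event $\Omega=\{\sum_{t\le T}d_t(h^\circ)\le M\}$ has probability at least $1-1/T$.*

**Lemma 4.** *On $\Omega$, at most $374KRM/\lambda$ slots are contested.*

## V. Regret Bound

**Theorem 1.** *Suppose Assumption 1 holds and the regions are $(\lambda,\Delta)$-crossing. In the finite setting, Algorithm 1 satisfies*
$$\mathrm{Reg}(T)\le\Big(375KR+\frac6\lambda\Big)M+4=O\Big(\Big(KR+\frac1\lambda\Big)\Big(\log|\Pi|+KnR\log\frac{nRAT}{\Delta}\Big)\Big).$$
*In the VC setting, the same order holds with $V\log K\log T$ in place of $\log|\Pi|$.*

**Discussion:** The bound involves neither the number of directions nor the class probabilities. The margin $\Delta$ enters only through its logarithm. If $\lambda$ and $\Delta$ are unknown, one can run the policy with $\Delta=1/T$ and $\lambda=1/\omega(T)$, for any $\omega(T)\to\infty$. This gives $O(\omega(T)\log T)$ on every fixed crossing family.

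**Remark 1** (Finitely many directions). Suppose $\nu$ is supported on a set $\mathcal U$ of $D$ vectors. One can then identify each $g$ with its restriction to $\mathcal U$, take the net in $[1,A]^{KD}$, and set $\delta=\epsilon/4$. Restrict $w$ in (c) to $\mathcal U$, replace $S(w)$ by the point $w$, and replace $\mathcal S$ by $\mathcal U$. In Appendix C, the type of a slot becomes $(k,w_t)$, and the final inequality becomes $h_t(w_t)=h_{s_2}(w_t)\ge m_t(w_t)-3\delta$. The rest is unchanged with $D$ in place of $R$. The regret is $O\big((KD+1/\lambda)(\log|\Pi|+KD\log(AT/\Delta))\big)$. This version also allows distinct regions that agree on $\mathcal U$.

## VI. Lower Bounds

In all the instances below, states are i.i.d., each class has probability $\Omega(1/K)$, and the boundary rate is optimal. The policy may know the state distribution and may schedule in any direction.

### A. Regions that rarely cross

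**Theorem 2.** *Fix $\nu$, any $K$ regions, and two classes $i\ne j$. Put $p=\nu(c_i>c_j)$ and $G=\mathbb E_\nu(c_j-c_i)_+$. For integers $B\ge1$ and $T\ge4B$, there are a state distribution and a class $\hat\Pi$ of VC dimension at most $K+3B$ such that every policy has*
$$\mathrm{Reg}(T)\ge\frac{G}{22A}\min\Big\{\sqrt{BT},\ \frac Bp\Big\}$$
*for some partition realized by $\hat\Pi$. This holds with known regions and noiseless feedback.*

**Corollary 1** (Dichotomy). *Fix $\nu$ and $K$ regions, no two of which have $\nu$-almost everywhere equal capacities.*

1. *If no region dominates another, regret $O(\log T)$ is achievable for every VC class, uniformly over partitions and state distributions.*
2. *Otherwise, the minimax regret is $\Omega(\sqrt T)$ already at VC dimension $K+3$.*

*Proof.* In the first case, $\nu(g_j>g_i)>0$ for each of finitely many ordered pairs. So the regions are $(\lambda,\Delta)$-crossing for some positive $\lambda$ and $\Delta$, and Theorem 1 applies. In the second case, some pair has $p=0$ and $G>0$, and Theorem 2 applies. ∎

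If $\nu$ has full support, domination is simply containment.

### B. Classes that imitate noise

**Theorem 3.** *Let $n=A=2$, $K,R\ge34$, $B\ge1$ and $T\ge40K^2R^4B$. There is a family of instances satisfying Assumption 1, each with exactly $K$ classes, such that:*

1. *$\nu$ is uniform on at most $R$ directions, and the regions are $(1/R,\,1/(40KR^2))$-crossing;*
2. *$\log|\Pi|=O(B+\log K+\log\log T)$ and $V=O(B+K+\log\log T)$;*
3. *every policy has $\mathrm{Reg}(T)\ge KRB/3000$ on some instance.*

When $B\ge KR\log T$, this matches the finite-setting bound of Theorem 1 up to an absolute constant.

**Corollary 2** (Minimax rate). *Let $n=A=2$, $K,R\ge34$, $\lambda\le1/R$ and $\Delta=1/(40KR^2)$. Suppose $V\ge C_0(KR+\log\log T)$ for a large absolute constant $C_0$, and $T\ge40K^2R^4V+V/\lambda^2$. The minimax regret for $(\lambda,\Delta)$-crossing regions, under the worst $\nu$ and the worst class of VC dimension at most $V$, lies between*
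$$\Omega\big((KR+1/\lambda)V\big)\quad\text{and}\quad O\big((KR+1/\lambda)V\log K\log T\big).$$

The growth in $T$ is also optimal.

**Proposition 1.** *Under Assumption 1, the minimax regret is $\Omega(\log T)$ even for $n=K=R=1$ and $A=2$.*

### C. Summary and discussion

When the classes favor different users, ordinary traffic audits the classifier, and only logarithmically many probes are needed. When one class is better than another in every direction, as for the two clusters in [1, Fig. 6], no policy can guarantee this for all expert classes.

These results concern regret and not running time, since Algorithm 1 enumerates $\mathcal H$. We prove no upper bound for families with a dominated region. The independence of $u_t$ from $q_t$, assumed also in [1], is used throughout.

# Supplementary Material

## Appendix A: Certifying a Region

If $v$ is uniform on an axis-parallel cube of side $s$ and $b\ne0$, then
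$$\mathbb P(|\langle b,v\rangle|\le y)\le\frac{2y\sqrt n}{s\|b\|}.\tag{1}$$
To see this, condition on all coordinates except one with $|b_i|\ge\|b\|/\sqrt n$.

*Proof of Lemma 1.* Let $\tau=\epsilon/(16A\sqrt n)$ and $S_0=u+[0,\tau]^n$. If no member of $\mathcal G$ fits $m$ on $S_0$, take $S(u)=S_0$ and $b(u)=m(u)u$.

Otherwise let $g'$, with facet vectors $a'_j$, fit $m$ on $S_0$. Divide $S_0$ into subcubes of side $s=\tau/(4nR^2)$. Consider the hyperplanes $\langle a'_i-a'_j,v\rangle=0$ with $a'_i\ne a'_j$. There are at most $R^2/2$ of them.

A subcube that meets one of these hyperplanes lies within distance $s\sqrt n$ of it. By (1), such subcubes form a fraction at most $(R^2/2)(2ns/\tau)=1/4$. By Markov's inequality, at most half of the subcubes have $|g'-m|>\delta$ on more than $1/5$ of their volume. Let $S(u)$ be a subcube of neither kind.

On $S(u)$ we have $g'=\langle b,\cdot\rangle$ for a single facet vector $b$, and we set $b(u)=b$. Comparing $u$ with a point of $S(u)$ where $|g'-m|\le\delta$ gives
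$$|\langle b,u\rangle-m(u)|\le\delta+2A\tau\sqrt n\le\epsilon/4.$$

Now let $g$ fit $m$ on $S(u)$. Then $|g-\langle b,\cdot\rangle|\le2\delta$ on at least $7/10$ of $S(u)$. So some facet vector $a$ of $g$ satisfies $|\langle a-b,v\rangle|\le2\delta$ on at least $1/(2R)$ of $S(u)$. By (1), $\|a-b\|\le8R\delta\sqrt n/s=\epsilon/8$. ∎

*Proof of Lemma 2.* Choose a unit vector $u^1$ arbitrarily. Successively choose unit vectors $u^l$ with
$$m(u^l)>\max_{i<l}\langle b(u^i),u^l\rangle+\epsilon/2.$$
Stop when no such vector exists or when $R+1$ have been chosen. Let $\mathcal S=\{S(u^l)\}$.

For $i<l$, Lemma 1 gives $\langle b(u^l)-b(u^i),u^l\rangle>\epsilon/4$. So the vectors $b(u^l)$ are more than $\epsilon/4$ apart. A function $g$ that fits on all the cubes therefore needs a different facet vector for each $l$.

If $R+1$ vectors were chosen, no such $g$ exists. Otherwise, every unit vector $u$ satisfies
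$$m(u)\le\max_l\langle b(u^l),u\rangle+\epsilon/2\le g(u)+5\epsilon/8.\qquad∎$$

## Appendix B: The Correct Hypothesis Rarely Dissents

*Proof of Lemma 3.* Call a slot a *mismatch* if the prediction of $h^\circ$ differs from the true feasibility of the scheduled rate. We have $|g^\circ_k(v)-g_k(v)|\le2\eta$, and $z$ is uniform on an interval of length $\delta$. So a mismatch has conditional probability at most $2\eta/\delta=1/(3T)$.

Let $Z_t\ge1$ be the total weight divided by the weight of $h^\circ$, at the start of slot $t$. Then $Z_1=|\mathcal H|$, and always $Z_{t+1}\le3Z_t$.

Condition on the transmission. Let $\theta$ be the fraction of the weight that predicts differently from $h^\circ$, and let $\rho\le1/8$ be the flip probability. If there is no mismatch, the mean of $Z_{t+1}/Z_t$ is
$$1-\theta+\theta\Big(\frac{1-\rho}3+3\rho\Big)\le1-\frac\theta3.$$
If $h^\circ$ dissents, then $\theta\ge1/2$. Hence
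$$\mathbb E[Z_{t+1}\mid\mathcal F_t]\le Z_t\big(1-d_t(h^\circ)/6+1/T\big)\le Z_t\,e^{1/T-d_t(h^\circ)/6}.$$
Since $d_t(h^\circ)$ is $\mathcal F_t$-measurable, iterating and using $Z_{T+1}\ge1$ gives
$$\mathbb E\exp\Big(\frac16\sum_{t\le T}d_t(h^\circ)\Big)\le e|\mathcal H|.$$
Markov's inequality completes the proof. ∎

## Appendix C: Counting Contested Slots

A hypothesis dissents if $h_t(v)>m_t(v)+\delta$ and $\sigma=+1$. It also dissents if $h_t(v)<m_t(v)-\delta$ and $\sigma=-1$. The sampling rule therefore gives the following for every $h$.

- (D1) In any slot where $h$ violates (b), $d_t(h)\ge(1-\lambda)\lambda/3\ge\lambda/6$.
- (D2) In a contested slot where $h_t$ does not fit $m_t$ on $S_t$, $d_t(h)\ge\lambda/60$.
- (D3) In a contested slot where $h_t$ does not fit $m_t$ on some cube of $\mathcal S_t$, $d_t(h)\ge\lambda/(60(R+1))\ge\lambda/(120R)$.
- (D4) In any contested slot, $d_t(h)\ge(\lambda/6)\,\nu(h_t<m_t-\epsilon)$.

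*Proof of Lemma 4.* Put $x=M/\lambda\ge1$. Over any set of slots with $\sum d_s(h)\le M$, the situations in (D1), (D2) and (D3) occur at most $6x$, $60x$ and $120Rx$ times, respectively.

Call a contested slot *clean* if none of these three situations occurs for $h^\circ$. On $\Omega$, at most $186Rx$ contested slots are not clean. In a clean slot $s$ of true class $k$, Lemma 2 and (b) give
$$m_s\le g^\circ_k+\epsilon\ \text{ on all unit vectors},\qquad\nu(m_s<g^\circ_k-\delta)\le\lambda/3.\tag{2}$$
By Lemma 1, some facet vector of $g_k^\circ$, say the $j$th, lies within $\epsilon/8$ of $b_s$. Fix such a $j$ and call $(k,j)$ the *type* of $s$.

We claim that a clean slot $t$ of type $(k,j)$ cannot be preceded both by more than $120Rx$ clean slots of class $k$ and by more than $66x$ clean slots of type $(k,j)$. Suppose it is, and let $h$ be its chosen challenger. By (a) and the counts above, there are

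- a clean slot $s_1<t$ of class $k$ in which $h_{s_1}$ fits $m_{s_1}$ on all of $\mathcal S_{s_1}$;
- a clean slot $s_2<t$ of type $(k,j)$ in which $h$ satisfies (b) and $h_{s_2}$ fits $m_{s_2}$ on $S_{s_2}$.

By Lemma 2 and (2), outside a set of $\nu$-measure at most $\lambda/3$,
$$h_{s_1}\ge m_{s_1}-\epsilon\ge g_k^\circ-\epsilon-\delta.$$
Let $s\in\{s_2,t\}$. By (b) and (2), outside another such set,
$$h_s\le m_s+\delta\le g_k^\circ+\epsilon+\delta.$$
Since $2\epsilon+2\delta\le\Delta$, we get $\nu(h_s>h_{s_1}+\Delta)\le2\lambda/3<\lambda$. The tuple of $h$ is crossing, so $h_s=h_{s_1}$. In particular, $h_t$ and $h_{s_2}$ are the same function.

By Lemma 1, this function has a facet vector $a$ within $\epsilon/8$ of $b_{s_2}$. The slots $s_2$ and $t$ have the same type, so $\|b_{s_2}-b_t\|\le\epsilon/4$. Therefore
$$h_t(w_t)\ge\langle a,w_t\rangle\ge\langle b_t,w_t\rangle-3\epsilon/8\ge m_t(w_t)-5\epsilon/8.$$
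This contradicts (c) and proves the claim.

The number of clean slots is thus at most $K(120Rx+1)+KR(66x+1)\le188KRx$. Adding the other contested slots gives the lemma. ∎

## Appendix D: Proof of the Regret Bound

*Proof of Theorem 1.* Consider a slot of class $k$ with no probe, no mismatch, no dissent by $h^\circ$, and $h_t^\circ(u_t)\ge m_t(u_t)-\epsilon$. The scheduled rate is feasible and lies along $u_t$, and
$$1\le g_k(u_t)\le z\le g_k(u_t)+\eta+\epsilon+\delta\le g_k(u_t)+2/T.$$
So its magnitude $1/z$ is within $2/T$ of $c_k(u_t)$. By the monotonicity in Assumption 1, the regret of the slot is at most $2/T$.

The expected regret of any slot, given $\mathcal F_t$, is therefore at most
$$\frac3T+\lambda\,\mathbb 1\{t\text{ contested}\}+d_t(h^\circ)+\nu(h^\circ_t<m_t-\epsilon).\tag{3}$$

On $\Omega$, the last term is at most $6d_t(h^\circ)/\lambda$. In a contested slot this is (D4). In an uncontested slot, $h^\circ$ satisfies (a), so it violates (b) or (c). If it violates (b), use (D1). If it violates (c), the term is zero.

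By Lemma 4, the sum of (3) on $\Omega$ is at most $3+374KRM+M+6M/\lambda$. Off $\Omega$, the conditional expected regrets sum to at most $T$. By Lemma 3, this contributes at most $1$. The finite setting follows.

For the VC setting we use the following result of Wu and Szpankowski [15, Theorem 2], at confidence $1/T$. *For a binary class of VC dimension $V\ge1$, there is a set of $\exp(O(V\log T))$ maps $(q_1,\dots,q_t)\mapsto\{0,1\}$ with this property: under any i.i.d. distribution, with probability at least $1-1/T$, every member of the class agrees with one of the maps in all $T$ slots.* The earlier bound of [14] would cost one more factor $\log T$.

Each of the $\lceil\log_2K\rceil$ binary digits of $\mathcal I(q)-1$ is the indicator of a proper union of classes, so it belongs to $\hat\Pi$. Let $\Pi$ consist of all choices of one map per digit, reading invalid labels as $1$. Then $\log|\Pi|=O(V\log K\log T)$.

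Condition on the state sequence. With probability at least $1-1/T$, some expert is always correct and the finite bound applies. The remaining sequences contribute at most $1$. ∎

## Appendix E: Proofs of the Lower Bounds

*Proof of Theorem 2.* Let $\ell=\lceil\sqrt{T/B}\rceil\ge2$. The states are $K$ anchors, one per class and each of mass $1/(2K)$, together with $B$ blocks of $\ell$ points. Each block point has mass $\omega=1/(2B\ell)$.

Independently in each block, with probability $1/2$ all points have class $i$. Otherwise one uniformly chosen point has class $j$ and the rest have class $i$. Let $\hat\Pi$ consist of all unions of classes in these partitions. Within a block, such a union contains at most one point or omits at most one. So no four points of a block are shattered, and $V\le K+3B$.

Fix a block and the labels of all other blocks. Let $\mathbb P_0$ be the law of the run in which the whole block has class $i$, and let $L_0$ be its expected regret on that block. Let $L_x$ be the expected regret on the block when the point $x$ has class $j$.

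A visit to $x$ is *costly* unless the scheduled rate is $cu_t$ with $c\le c_i(u_t)$. Let $\phi_x$ be the $\mathbb P_0$-probability that $x$ ever receives a costly visit. Under $\mathbb P_0$ a costly visit earns nothing, so
$$AL_0\ge\sum_x\phi_x.$$

A visit *exposes* $x$ if it is costly or if $c_i(u_t)>c_j(u_t)$. All other visits succeed under both labels of $x$. So the two runs can be coupled to agree up to and including the action at the first exposure.

Let $T'=\min\{T,\lfloor1/(4\omega p)\rfloor\}$, with $T'=T$ if $p=0$. The point $x$ is exposed by time $T'$ with probability at most $\phi_x+1/4$.

Suppose $x$ has class $j$. Each visit up to and including the first exposure loses at least $(c_j-c_i)_+(u_t)$, except for at most one costly visit. The pair $(q_t,u_t)$ is independent of the past. With $y=\omega T'G$, we get
$$L_x\ge y(3/4-\phi_x)-\phi_x.$$
Since $y+1\le\ell/2+1\le\ell$, averaging over $x$ gives $\frac1\ell\sum_xL_x\ge3y/4-AL_0$. Under the prior, the expected regret on the block is therefore at least $3y/(8A)$.

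Finally, $\omega T'\ge\frac18\min\{\sqrt{T/B},1/p\}$. Summing over the $B$ blocks gives the theorem. ∎

*Proof of Theorem 3.* We hide sixteen classes, each lacking one facet, among decoys whose packet noise has the same appearance.

*Regions.* Put $K'=K-15\ge K/2$ and $R'=16\lfloor(R-2)/16\rfloor\ge R/2$. Let $w_1,\dots,w_{R'}$ be unit vectors at equally spaced angles from $40^\circ$ to $50^\circ$. Let $\nu$ be uniform on these and the coordinate vectors $e_1,e_2$.

Put $\alpha_k=1.6+0.4k/K$ and $\beta_k=2-0.4k/K$. For $k\le K'$, let $P_k$ be the region of
$$g(v)=\max\{\alpha_kv_1,\ \beta_kv_2,\ 2\langle w_1,v\rangle,\dots,2\langle w_{R'},v\rangle\}.$$
Let $Q_{k,j}$ be the region obtained by deleting the term with $w_j$. The sets $Z_{k,j}=Q_{k,j}\setminus P_k$ are disjoint in $j$, since points of $Z_{k,j}$ violate only that one constraint.

All these functions lie in $\mathcal G$. They equal $\alpha_k$ at $e_1$ and $\beta_k$ at $e_2$. At $w_j$ they equal $2$, except that the function of $Q_{k,j}$ is at most
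$$2\cos\frac{\pi}{18R}<2-\frac1{40R^2}.$$
Thus regions with different $k$ cross at $e_1$ and $e_2$. The regions $Q_{k,j}$ and $Q_{k,j'}$ cross at $w_j$ and $w_{j'}$. In both cases the parameters are as stated. The capacity of $Q_{k,j}$ along $w_j$ is at least $1/2+1/(160R^2)$.

*Experts.* Let $X$ be a set of size $100T^2$. Draw $N=\lceil9\cdot16^BB\ln(16|X|)\rceil$ independent uniform maps $f:X\to\mathbb Z_{16}$. Any assignment of values to $B$ distinct points is realized by at least a fraction $16^{-B}/2$ of the maps, except with probability $\exp(-N16^{-B}/8)$, by the Chernoff bound.

There are at most $(16|X|)^B$ assignments, so we can fix a list that works for all of them. On this list, every event determined by at most $B$ values of $f$ has at least half the probability it has for a uniform map.

*Instances.* The state $(k,x,y)$ is uniform on $[K']\times X\times\mathbb Z_{16}$. Split $[R']$ into groups of size $16$, and identify each group with $\mathbb Z_{16}$. A *location* is a pair $(k,J)$ with $k\in[K']$ and $J$ a group. There are $L=K'R'/16\ge\max\{30,KR/64\}$ locations. A *trial* of $(k,J)$ is a slot whose state has first coordinate $k$ and whose rate lies in $\bigcup_{j\in J}Z_{k,j}$.

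In instance $(k,J,f)$:

- a state with first coordinate $k'\ne k$ has region $P_{k'}$;
- the state $(k,x,y)$ has region $Q_{k,j}$, where $j=f(x)+y\in J$;
- trials of other locations succeed with probability $1/16$, and all other feedback is exact.

There are exactly $K$ classes, each of probability at least $1/(16K)$. There are at most $KN$ partitions and at most $2^KKN$ unions of classes. This proves items 1 and 2.

*Change of measure.* We may assume the policy is deterministic. Consider a reference system in which a state $(k,x,y)$ has region $P_k$, all trials succeed with probability $1/16$, and other feedback is exact. Stop a run after $\lfloor LB/2\rfloor$ trials or at time $T$, whichever comes first.

Let $E_{k,J}$ be the event that, up to the stop, the coordinates $x$ are distinct and $(k,J)$ has had at most $B$ trials. The coordinates are distinct with probability at least $0.99$. At least half of the locations have at most $B$ trials. So the reference probability of $E_{k,J}$, averaged over locations, is at least $0.49$.

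Fix a stopped history in $E_{k,J}$. Its likelihoods in the reference system and in instance $(k,J,f)$ differ only in the trials of $(k,J)$. In the instance, these trials contribute the indicator that $f$ is consistent with their outcomes. In the reference system, they contribute the probability that a uniform map is consistent. By the property of the list, $E_{k,J}$ has probability at least $0.24$ under a uniformly random instance $(k,J,f)$.

*Regret.* Call a slot *favorable* if its region is some $Q_{k,j}$ and $u_t=w_j$. In any instance, slots are favorable independently with probability at least $1/(KR)$. By Chebyshev's inequality, with probability at least $0.96$ there are at least $T/(2KR)$ favorable slots. So with probability at least $0.2$, both this and $E_{k,J}$ hold. There are then two cases.

- The run makes $\lfloor LB/2\rfloor$ trials. At least $\lfloor LB/2\rfloor-B\ge LB/4$ of them are at other locations. Each loses at least $1/2-1/16$, for a total of at least $KRB/600$.
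- The run reaches time $T$ first. At least $T/(2KR)-B\ge16KR^3B$ favorable slots are not trials of $(k,J)$. Each has expected reward at most $1/2$ and so loses at least $1/(160R^2)$. The total is at least $KRB/10$.

No slot has negative regret, so the expected regret is at least $KRB/3000$. ∎

*Proof of Corollary 2.* The upper bound is Theorem 1. Theorem 3, with $B$ a small constant multiple of $V$, gives $\Omega(KRV)$.

For the other term, take $g_k(v)=\max\{\alpha_kv_1,\beta_kv_2\}$ for $k\le K$, with $\nu(e_1)=\lambda$ and $\nu(e_2)=1-\lambda$. These regions are $(\lambda,\Delta)$-crossing. The pair $(i,j)=(1,K)$ has $p=\lambda$ and $G\ge0.1$. Theorem 2 with $B=\lfloor(V-K)/3\rfloor$ gives $\Omega(V/\lambda)$. ∎

*Proof of Proposition 1.* Let $\ell=\lceil\sqrt T\rceil$, and let the capacity $c$ range over $\{1/2+i/(2\ell):1\le i\le\ell\}$. Flip the feedback with probability $1/10$ for rates in $[0,1]$. Let $\mathbb P_c$ be the law of the run.

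Let $E_c$ be the event that more than half of the rates lie in $(c-1/(2\ell),c]$. These events are disjoint, so some $c$ has $\mathbb P_1(E_c)\le1/\ell$.

If $\mathbb P_c(E_c)<1/2$, the regret at $c$ is $\Omega(T/\ell)$. Otherwise, data processing gives $\mathrm{KL}(\mathbb P_c\|\mathbb P_1)\ge\frac12\ln\ell-\ln2$. This divergence equals $0.8\ln9$ times the expected number of rates in $(c,1]$. Each such rate loses at least $0.35$, so the regret at $c$ is $\Omega(\log T)$. ∎
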